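# Recovery of unseparated reflectors across a dipping fault based on earth Q model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Seismic inversion; Sparse reflectivity; Faults; Super-resolution; Earth Q model

## Abstract

Multichannel deconvolution methods treat faults as obstacles to combining traces. We ask whether a fault can instead improve vertical resolution. We use the trace-by-trace earth Q model, with known wavelet and Q, independent noise and no lateral blur. Horizontal layers are offset by one unknown fault, which crosses all of them with dip and throw bounded above and below. The reflectivity has bounded $\ell_1$ norm and trace energy bounded below, but its $K$ reflectors may be arbitrarily close. The error is the $L_1$ error of the integrated reflectivity.

Without the fault, the worst-case error from $N$ traces is at least of order $N^{-1/(4K-2)}$ for fixed $K$, and $1/\log N$ for unrestricted $K$. With a fault that does not vary along the crossline direction, we prove that the minimax error for $K\ge2$ has exact order $\min\{(K^2/N)^{1/3},N^{-1/5}\}$. For a general unknown Lipschitz fault surface, a square 3D survey and Gaussian noise, we obtain $(\log N/N)^{1/5}$. For unrestricted $K$ this is optimal up to the logarithmic factor.

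## 1. Introduction

A seismic trace records the echoes of a short pulse from the boundaries between rock layers. Echoes from a thin bed overlap [1], and attenuation widens them as depth increases. Sparse deconvolution tries to separate them. Its guarantees usually require a minimal distance between reflectors [2,3], and this is also the case under the earth Q model [4].

Without separation, recovery deteriorates quickly with the number $K$ of spikes. At noise level $\varepsilon$, the resolution limit for a cluster has order $\varepsilon^{1/(2K-1)}$ [5]. The corresponding Wasserstein rate for mixtures is $N^{-1/(4K-2)}$, and it becomes logarithmic when $K$ is unrestricted [6,7]. Liu et al. [8] consider several images of the same spikes under different illuminations, with bounded noise. They improve the resolution to order $\varepsilon^{1/K}$, and show that this is optimal for arbitrary unknown illuminations. All these exponents tend to zero as $K$ grows.

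Multichannel seismic methods exploit the resemblance between neighboring traces [9,10]. Pereg, Cohen and Vassiliou [11] fit one reflectivity channel to $N$ traces under the Q model. They use a discontinuity measure to switch off the contribution of the neighbors at a fault. Their error bound is stated for identical channels with separated reflectors.

This raises a question that we have not found in the literature. *Are identical channels the favorable case, or do $N$ traces across a fault reveal more about the layers than $N$ traces over unbroken ground?*

We show that they reveal much more, even when the fault's position, shape and throw are unknown. A dipping fault cuts off the reflectors in order of depth. The difference between two nearby traces therefore comes from a short depth interval and is nearly a single pulse. Under the assumptions of Section 2, the minimax error has the following orders.

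| Geometry | Fixed $K\ge2$ | Unrestricted $K$ |
|---|---|---|
| No fault, or a vertical fault | at least $N^{-1/(4K-2)}$ | at least $1/\log N$ |
| Dipping fault, constant along the crossline direction | $N^{-1/3}$ | $N^{-1/5}$ |
| General dipping surface (square survey, Gaussian noise) | at most $(\log N/N)^{1/5}$ | $N^{-1/5}$, up to $(\log N)^{1/5}$ |

Several ingredients have precedents. Diffraction imaging uses waves scattered at discontinuities to detect small features [12,13]. Subtracting consecutive images to isolate one source is the principle of photobleaching microscopy [14,15]. Averaging over homogeneous regions chosen from the data is familiar in adaptive smoothing [16]. Our contribution is the set of rates for an unknown fault, with exponents that do not deteriorate with $K$, and the estimators that attain them. The reflectors may have either sign, and none of them needs to be isolated in any difference of traces.

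Section 2 sets out the model. Section 3 gives the method and its error bounds, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Signal model

### 2.1. Reflectivity model

We take the length of the analysis window as the unit of time. Depth $t\in[0,1]$ stands for two-way time $t_0+t$, where $t_0\ge0$. The reflectivity is a real measure

$$x=\sum_{k=1}^K c_k\delta_{t_k},\qquad t_k\in[\tfrac14,\tfrac12],\qquad \|x\|_1=\sum_k|c_k|\le1. \tag{1}$$

The depths need not be separated or lie on a grid. By $K=\infty$ we mean any signed measure on $[\frac14,\frac12]$ of total variation at most one.

The survey has $N=nn'$ traces, indexed by $1\le i\le n$ (inline) and $1\le j\le n'$ (crossline), with $n'\le n$. The fault meets trace $(i,j)$ at a depth $b_{i,j}\in[0,1]$, called its *cut*. For a fixed $\Lambda\ge2$ we assume

$$b_{1,j}\le\tfrac18,\qquad b_{n,j}\ge\tfrac78,\qquad \frac1{\Lambda n}\le b_{i+1,j}-b_{i,j}\le\frac\Lambda n,\qquad |b_{i,j+1}-b_{i,j}|\le\frac\Lambda n. \tag{2}$$

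The fault is *cylindrical* if $b_{i,j}$ does not depend on $j$. This always holds for a 2D section, where $n'=1$.

Above the fault, the layers are moved down by a throw $d\in[d_0,\frac14]$, where $d_0>0$ is fixed. Write $x^d$ for $x$ translated by $d$. The reflectivity channel at $(i,j)$ is

$$x_{i,j}=x^d|_{[0,b_{i,j}]}+x|_{(b_{i,j},1]}=x+\nu|_{[0,b_{i,j}]},\qquad \nu\triangleq x^d-x. \tag{3}$$

The measure $\nu$ is supported in $[\frac14,\frac34]$, and $\|\nu\|_1\le2$. All of $x$, $d$ and $\{b_{i,j}\}$ are unknown.

We measure the error by

$$\mathcal L(\hat x,x)=\int_0^1\big|\hat x([0,t])-x([0,t])\big|\,dt. \tag{4}$$

For weak contrasts, this is half the $L_1$ error of the log-impedance. For probability measures it is the Wasserstein distance used in [7].

### 2.2. Earth Q model

Let $S(\omega)\propto\omega^2e^{-\omega^2/\omega_0^2}$ be the spectrum of the Ricker wavelet, and let $0<Q\le\infty$. Both are known. Following [11,17], the pulse $g_t\in L_2(\mathbb R)$ reflected at depth $t$ has Fourier transform $S(\omega)e^{-(t_0+t)\zeta(\omega)}$, where

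$$\zeta(\omega)=\Big|\frac{\omega}{\omega_0}\Big|^{-\gamma}\Big(\mathrm j\omega+\frac{|\omega|}{2Q}\Big),\qquad \gamma=\frac2\pi\tan^{-1}\frac1{2Q}.$$

Since $|\zeta|$ grows at most linearly, $t\mapsto g_t$ extends to an entire $L_2$-valued function. Write $G\mu=\int g_t\,d\mu(t)$, and let $\|\cdot\|$ be the $L_2$ norm. The data are

$$y_{i,j}=Gx_{i,j}+w_{i,j},\qquad Ew_{i,j}=0,\qquad E\|w_{i,j}\|^2\le S_w^2, \tag{5}$$

where the noise signals are independent.

We fix a low-pass test signal $p$. Its spectrum is a positive multiple of $S(\omega)$ on the band where $(t_0+1)|\zeta(\omega)|\le1$, and is zero elsewhere. On this band, $\operatorname{Re}e^{-(t_0+t)\zeta}>0$ for $t\in[0,1]$. We can therefore scale $p$ so that

$$\phi(t)\triangleq\langle p,g_t\rangle\ge1,\qquad 0\le t\le1.$$

Fix $0<\kappa\le1/\|p\|$, and let $\mathcal X_K$ be the set of reflectivities (1) with $\|Gx\|\ge\kappa$. This condition is used only to find the throw. Every probability measure of the form (1) satisfies it, since then $\langle p,Gx\rangle\ge1$.

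Throughout, $c$, $C$ and $N_0$ are positive constants that depend only on $\omega_0,Q,t_0,\Lambda,d_0,\kappa$ and $S_w$. In particular, they do not depend on $K$. We always assume $N\ge N_0$.

## 3. Seismic 3D recovery

### 3.1. Differences of stacks

A *stack* is a set $R$ of traces. It has $|R|$ elements and average $\bar y_R$. For $v\in L_2(\mathbb R)$, the best fit by one reflector is the matched-filter estimate

$$\Pi(v)=\frac{\langle v,g_t\rangle}{\|g_t\|^2}\,\delta_t,\qquad t=\arg\max_{s\in[0,1]}\frac{|\langle v,g_s\rangle|}{\|g_s\|}.$$

Ties here and below are resolved by a fixed rule, such as taking the smallest optimizer.

We choose a chain of stacks leading from one side of the fault to the other, and set

$$\hat\nu=\sum_{(R,R')}\Pi(\bar y_{R'}-\bar y_R), \tag{6}$$

where the sum is over consecutive stacks.

Let $y_-$ and $y_+$ average the traces with the first and the last $\lceil n/(16\Lambda)\rceil$ values of $i$. Let $U_a$ be the filter with frequency response $e^{-a\zeta(\omega)}$. The throw and the reflectivity are estimated by

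$$\hat d=\arg\min_{a\in[d_0,1/4]}\|y_+-U_ay_-\|,\qquad \hat x=-\sum_{k\ge0}\hat\nu^{\,k\hat d}\,\Big|_{[0,1]}, \tag{7}$$

where the superscript again denotes translation.

### 3.2. Choice of the stacks

Traces with odd $i$ are used to choose the stacks. The stacks themselves contain only traces with even $i$. The *pilot value* of a group of traces is the mean of $\langle p,y_{i,j}\rangle$ over its odd traces.

**Rule I (cylindrical fault).** Put $q=\lceil nN^{-1/3}\rceil$. Divide the survey into $P=\lfloor n/2q\rfloor$ bins, each with $2q$ consecutive values of $i$, and discard the remainder. Let $z_1,\dots,z_P$ be their pilot values. Partition the bins into blocks $B$ of consecutive bins, keeping the first and the last bin as separate blocks, so as to minimize

$$\sum_B\Bigg[\frac1P\min_{a\in\mathbb R}\sum_{k\in B}|z_k-a|+\sqrt{\frac{P}{N\,\#B}}\Bigg]. \tag{8}$$

Here $\#B$ is the number of bins in $B$. The blocks, in order, give the chain. Dynamic programming finds the minimum.

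**Rule II (general fault, $n'=n$).** Put

$$h=(\log N/N)^{1/5},\qquad q=\lceil nh^{3/2}\rceil,\qquad \delta=2q/n,\qquad \eta=C_0h,$$

where $C_0$ is a sufficiently large constant. Divide the survey into *cells* $A$ of $2q\times2q$ traces, with pilot values $z_A$, and discard incomplete cells. Cells that share an edge or a corner are adjacent. A set of cells is *flat* if it is connected and its pilot values differ by at most $3\eta$.

1. Along the edge $j=1$, starting at $i=1$, place as many consecutive squares $H_1,\dots,H_J$ of side $\lceil h/\delta\rceil$ cells as will fit.
2. For $1<l<J$, find a largest flat set that meets $H_l$. If it is larger than $H_l$, call it $R_l$ and call $l$ *tracked*. In all other cases, including $l=1$ and $l=J$, put $R_l=H_l$.
3. Call two tracked indices $l,l'$ *linked* if some flat set meets both $R_l$ and $R_{l'}$.
4. Start at $l=1$. From $l$, move to the largest later index linked to it, or to $l+1$ if there is none. Stop at $J$. The visited sets $R_l$ give the chain.

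Every maximal flat set is a connected component of $\{A:z_{A_0}\le z_A\le z_{A_0}+3\eta\}$ for some cell $A_0$. The chain can therefore be found in polynomial time.

### 3.3. Recovery-error bounds

We first record the benchmark for horizontal layers. It follows from the standard moment-matching argument [6,7].

**Proposition 1.** *Suppose that every channel equals $x$ or $x^{1/4}$, according to a known assignment. There is a Gaussian noise law satisfying (5) for which every estimator obeys*

$$\sup_{x\in\mathcal X_K}E\,\mathcal L(\hat x,x)\ge c\sup_{1\le k\le K}\frac1k\,N^{-1/(4k-2)}.$$

*For $K=\infty$, the right-hand side is at least $c/\log N$.*

Define

$$r(K,N)=\min\big\{(K^2/N)^{1/3},\,N^{-1/5}\big\}.$$

**Theorem 2.** *Let $2\le K\le\infty$, and consider cylindrical faults satisfying (2).*

*(a) For every $x\in\mathcal X_K$, every such fault, every $d\in[d_0,\frac14]$ and every noise satisfying (5), the estimator (7) with Rule I obeys*

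$$E\,\mathcal L(\hat x,x)\le C\,r(K,N).$$

*(b) There is a Gaussian noise law satisfying (5) for which every estimator has worst-case expected error at least $c\,r(K,N)$. This holds even if $x\ge0$ and $d=\frac14$ is known.*

**Theorem 3.** *Let $n'=n$, and let the noise in (5) be Gaussian. For every $x\in\mathcal X_\infty$, every fault satisfying (2) and every $d\in[d_0,\frac14]$, the estimator (7) with Rule II obeys*

$$E\,\mathcal L(\hat x,x)\le C\Big(\frac{\log N}{N}\Big)^{1/5}.$$

*Proofs.* The upper bounds are proved in Appendices A–C, and the lower bounds in Appendix D. □

Neither rule uses $K$. Cylindrical faults are included in Theorem 3, so Theorem 2(b) shows that its exponent cannot be improved.

The exponent $1/5$ has a simple explanation. Suppose that $J$ equal stacks cross a cylindrical fault. Each difference comes from a depth interval of length about $1/J$, so replacing each by one spike costs $1/J$ in total. Each stack also contributes noise of size $\sqrt{J/N}$. The sum $1/J+J\sqrt{J/N}$ is smallest when $J$ is about $N^{1/5}$.

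For a general surface, the same calculation with the squares $H_l$ gives $1/J+J^2/\sqrt N$, and hence only $N^{-1/6}$. Rule II recovers the better exponent by extending the stacks along the unknown contours of the fault.

## 4. Examples

The examples are analytical. No numerical experiments are reported.

### 4.1. Thin beds

Suppose that the worst-case error must not exceed $\Delta$. Over unbroken layers, two reflectors require at least order $\Delta^{-6}$ traces, and five require $\Delta^{-18}$. An unrestricted number requires $e^{c/\Delta}$. Across a cylindrical dipping fault, the necessary and sufficient orders are $\Delta^{-3}$, $\Delta^{-3}$ and $\Delta^{-5}$.

### 4.2. A reflecting fault plane

Model (3) contains no echo from the fault itself. A polynomial rate survives when this echo is included. Let $\Phi(t)=\nu([0,t])$, and assume that $d$ is known. The impedance jump at a cut $b$ adds $-\Phi(b)\delta_b$ to the channel. Integration by parts gives the noise-free trace

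$$Gx+\int_0^b(-\partial_tg_t)\,\Phi(t)\,dt.$$

This has the same form as before, with pulses $-\partial_tg_t$ and with $\Phi(t)\,dt$ in place of $\nu$. Lemma 4 holds for these pulses with the same proof. A suitable test signal is obtained by multiplying the spectrum of $p$ by $\zeta$ and rescaling. For $K=\infty$, Appendices B and C use only the support and the total variation of $\nu$.

Thus (6) estimates the primitive of $\Phi$ with expected $L_1$ error $C\varepsilon$, where $\varepsilon$ is the rate for $K=\infty$ in Theorem 2 or 3. Since $\Phi$ has variation at most two, a backward difference quotient of step $\sqrt\varepsilon$ estimates it with error $C\sqrt\varepsilon$. The identity $x([0,t])=-\sum_{k\ge0}\Phi(t-kd)$ then gives the same order of error in (4). We do not claim that this rate is sharp.

## 5. Conclusions

In the trace-by-trace Q model, a dipping fault that crosses the layers removes the need for a separation condition. With no limit on the number of reflectors, it changes the error from logarithmic to polynomial in the number of traces. The fault does not have to be located first.

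The results concern rates. The constants come partly from compactness, and may be large for long windows or strong attenuation. Like [11], the model has no lateral blur. In migrated field data, we expect lateral resolution to limit the gain, which would favor gently dipping faults. For general surfaces, it remains open whether the logarithm in Theorem 3 can be removed, and whether $N^{-1/3}$ is attainable for fixed $K$.

## Appendix A. Differences of stacks

For a measure $\mu$ on $[0,1]$, put

$$\|\mu\|_*=|\mu([0,1])|+\int_0^1|\mu([0,t])|\,dt.$$

Integration by parts shows that $\|G\mu\|\le C\|\mu\|_*$. It also shows that multiplication by the smooth functions $\phi$ and $1/\phi$ is bounded in this norm.

Write $g[s,t]=(g_s-g_t)/(s-t)$, with $g[t,t]=\partial_tg_t$. A *spike* is a measure $a\delta_t$ with $a\in\mathbb R$ and $t\in[0,1]$.

**Lemma 4.** *For every measure $\mu$, spike $\pi$ and $w\in L_2(\mathbb R)$,*

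$$\|\Pi(G\mu+w)-\mu\|_*\le C(\|\mu-\pi\|_*+\|w\|).$$

*Proof.* The signals $g_s$ and $g[s,t]$ are linearly independent for all $s,t$. Indeed, the spectral ratio of $g_t$ to $g_s$ is $e^{(s-t)\zeta}$, which is not constant for $s\ne t$. The ratio of $\partial_sg_s$ to $g_s$ is $-\zeta$, which is not constant either.

By compactness, the Gram matrices of these pairs are uniformly positive definite on $[0,1]^2$. Since $ag_s-a'g_t=(a-a')g_s+a'(s-t)g[s,t]$, we get

$$\|a\delta_s-a'\delta_t\|_*\le2|a-a'|+|a'||s-t|\le C\|ag_s-a'g_t\|.$$

Let $v=G\mu+w$. The optimality of $\Pi(v)$ gives

$$\|G\Pi(v)-G\pi\|\le2\|v-G\pi\|\le C\|\mu-\pi\|_*+2\|w\|.$$

Combine the two inequalities with the triangle inequality. □

Define

$$F(t)=\int_{(-\infty,t]}\phi\,d\nu,\qquad m=\phi\,|\nu|.$$

Then $m(\mathbb R)\le C$, and $F$ varies by at most $m(I)$ on an interval $I$. A trace with cut $b$ satisfies $E\langle p,y\rangle=\langle p,Gx\rangle+F(b)$. Both rules depend only on differences of pilot values, so in the proofs we subtract $\langle p,Gx\rangle$ from all of them.

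Let $\chi_{b,\tau}$ be the indicator of the open interval between $b$ and $\tau$. For a stack $R$, let $\operatorname{avg}_R$ denote the average over the cuts $b$ of its traces, and put

$$e(R,\tau)=\int_0^1\Big|\operatorname{avg}_R\big[\chi_{b,\tau}(t)\,(F(b)-F(t))\big]\Big|\,dt.$$

If an interval $I$ contains $\tau$ and all the cuts of $R$, then for every constant $a$,

$$e(R,\tau)\le\int_I|F-a|+|I|\operatorname{avg}_R|F(b)-a|,\qquad e(R,\tau)\le|I|\,m(I). \tag{9}$$

**Lemma 5.** *Consider a chain of stacks of even traces, determined by the odd traces. Suppose that the cuts of the first stack are less than $\frac14$, and those of the last are at least $\frac34$. Choose any $\tau\in[0,1]$ for each consecutive pair. Then, conditionally on the odd traces,*

$$E\|\hat\nu-\nu\|_*\le C\sum_{(R,R')}\big[e(R,\tau)+e(R',\tau)\big]+C\sum_R|R|^{-1/2}. \tag{10}$$

*The stacks may overlap.*

*Proof.* Put $\nu_R=\operatorname{avg}_R\nu|_{[0,b]}$ and $\bar F_R=\operatorname{avg}_RF(b)$. Then

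$$\bar y_{R'}-\bar y_R=G(\nu_{R'}-\nu_R)+\bar w_{R'}-\bar w_R,$$

and the measures $\nu_{R'}-\nu_R$ add up to $\nu$.

The cumulative function of $\phi\nu_R$ is $\operatorname{avg}_RF(\min\{t,b\})$. Compare it with the function equal to $F(t)$ for $t<\tau$ and to $\bar F_R$ for $t\ge\tau$. Their $L_1$ distance is exactly $e(R,\tau)$. Doing the same for $R'$ and subtracting gives

$$\big\|\phi(\nu_{R'}-\nu_R)-(\bar F_{R'}-\bar F_R)\delta_\tau\big\|_*\le e(R,\tau)+e(R',\tau),$$

because the two measures on the left have the same total mass.

Divide by $\phi$, apply Lemma 4 and sum over the pairs. Finally, independence gives $E\|\bar w_R\|\le S_w|R|^{-1/2}$ conditionally on the odd traces. □

By (2), both rules satisfy the hypotheses of Lemma 5 for $N\ge N_0$.

**Lemma 6.** *The estimator (7) satisfies* $E\,\mathcal L(\hat x,x)\le C\,E\|\hat\nu-\nu\|_*+CN^{-1/2}$.

*Proof.* By (2), $y_-=Gx+w_-$ and $y_+=U_dGx+w_+$, where $E\|w_\pm\|\le CN^{-1/2}$. Each $U_a$ is a contraction, so the definition of $\hat d$ gives

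$$\|(U_d-U_{\hat d})Gx\|\le2(\|w_-\|+\|w_+\|).$$

Moreover,

$$(U_d-U_a)Gx=(d-a)\int g[t+d,t+a]\,dx(t).$$

The integral never vanishes, since its spectrum is that of $Gx$ times a function that is nonzero almost everywhere. It is continuous in $(x,d,a)$ on $\mathcal X_\infty\times[d_0,\frac14]^2$, which is compact when measures carry the weak-* topology. Its norm is therefore at least $c$. Hence $E|\hat d-d|\le CN^{-1/2}$.

By telescoping, $x=-\sum_{k\ge0}\nu^{kd}$ on $[0,1]$. Only terms with $k\le1/d_0$ contribute, here and in (7). The cumulative functions of the two $k$th terms differ in $L_1[0,1]$ by at most $\|\hat\nu-\nu\|_*+2k|\hat d-d|$. Summing proves the lemma. □

It remains to bound $E\|\hat\nu-\nu\|_*$ under each rule.

## Appendix B. Proof of Theorem 2(a)

Write $b_i=b_{i,j}$, put $b_0=b_1$, and let $I_k=[b_{2q(k-1)},b_{2qk}]$. This interval contains the cuts of bin $k$ and has length at most $\Lambda/P$. Each point lies in at most two such intervals, so $\sum_km(I_k)\le C$.

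Let $\xi_k$ be the noise in $z_k$. Since $P\asymp N^{1/3}$, we have $E|\xi_k|\le C\sqrt{P/N}\le C/P$. Also,

$$|F(t)-z_k|\le m(I_k)+|\xi_k|,\qquad t\in I_k.$$

For a block $B$, put $I_B=\bigcup_{k\in B}I_k$. By (9), for any $\tau\in I_B$ and any $a$,

$$e(B,\tau)\le\frac{2\Lambda}P\sum_{k\in B}\big(|z_k-a|+m(I_k)+|\xi_k|\big).$$

Apply Lemma 5, taking $\tau$ to be the common endpoint of consecutive intervals $I_B$. A block has at least $cN\,\#B/P$ even traces. If $\Gamma$ is the minimum of (8), it follows that

$$E\|\hat\nu-\nu\|_*\le C\,E\Gamma+C/P. \tag{11}$$

We bound $\Gamma$ using one particular partition. Let $r=r(K,N)$ and $\ell=\lceil rP\rceil$. Since $r\ge N^{-1/3}$, we have $r\le\ell/P\le Cr$. Divide bins $2,\dots,P-1$ into groups of between $\ell$ and $2\ell$ bins. Then merge consecutive groups with $m(I_B)=0$.

For finite $K$, the measure $m$ has at most $2K$ atoms, so at most $4K$ groups have positive mass. In all cases, at most $\min\{8K+1,1/r\}$ blocks remain.

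The first term of (8) for such a block is at most

$$\frac{2\ell}P\,m(I_B)+\frac1P\sum_{k\in B}|\xi_k|.$$

This also holds for merged blocks, on which $F$ is constant. The second term is at most $(Nr)^{-1/2}$, and the two end bins cost at most $C/P$. Therefore

$$E\Gamma\le C\Big(r+\frac1P+\frac{\min\{K,1/r\}}{\sqrt{Nr}}\Big).$$

If $r=(K^2/N)^{1/3}$, then $K/\sqrt{Nr}=r$. If $r=N^{-1/5}$, then $r^{-1}/\sqrt{Nr}=r$. Thus $E\Gamma\le Cr$, and the result follows from (11) and Lemma 6. □

## Appendix C. Proof of Theorem 3

For a set $R$ of cells, $|R|$, $\bar F_R$ and $e(R,\tau)$ refer to its even traces. Let $I(R)$ be the smallest interval containing all its cuts. Recall that $\delta\asymp h^{3/2}$, $\eta\asymp h$ and $J\le1/h$.

Put $\rho=4\Lambda\delta$. By (2), cuts in one cell differ by at most $\rho/2$, and cuts in adjacent cells differ by at most $\rho$. Define

$$V(t)=m([t-\rho,t+\rho]),\qquad\text{so that}\quad \int_{\mathbb R}V\le C\delta. \tag{12}$$

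**Step 1: accuracy of the pilot values.** For each $j$, the cuts increase with $i$. Pairing consecutive traces therefore shows that the odd and even averages of $F(b)$ over a cell differ by at most $m(\mathbb R)/q\le Ch$.

The noise in $z_A$ is Gaussian, with variance at most $C/q^2\le Ch^2/\log N$. For $C_0$ large enough, a union bound shows that the event

$$|z_A-\bar F_A|\le\eta\quad\text{for every cell }A \tag{13}$$

has probability at least $1-1/N$. The right-hand side of (10) never exceeds $CJ$. The complement of (13) thus contributes at most $C/(Nh)\le Ch$ to the expected error.

From now on, assume (13). Then $\bar F_A$ varies by at most $5\eta$ over a flat set.

**Step 2: two geometric facts.**

*(i) If $R$ is connected and $t\in I(R)$, then some cell $A$ of $R$ has all its cuts in $[t-\rho,t+\rho]$. In particular, $|\bar F_A-F(t)|\le V(t)$.*

Follow a path in $R$ from a cell with a cut at most $t$ to a cell with a cut at least $t$. Along it there are equal or adjacent cells with cuts $b\le t\le b'$. Either cell has the required property.

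*(ii) Let $I$ be a closed interval with $2\rho\le|I|\le\frac1{30}$ and $m(I)\le\eta$. There is a flat set $L$, with $|L|\ge cN|I|$, that contains every cell whose cuts all lie in $I$.*

If $I\subset[\frac16,\frac56]$, put $I'=I$. Otherwise $I$ lies in $(-\infty,\frac15]$ or in $[\frac45,\infty)$, where $m$ vanishes, and we let $I'$ be that half-line. In both cases $m(I')\le\eta$, and $I'$ contains an interval $[s-a,s+a]\subset[\frac16,\frac56]$ with $2a=|I|$.

Let $L$ consist of the cells whose cuts all lie in $I'$. By (13), their pilot values differ by at most $3\eta$. The set $L$ contains the cell of every retained trace with $|b_{i,j}-s|\le a/2$. By (2), this gives $|L|\ge cNa$.

To prove connectedness, let $i(j)$ be the first index with $b_{i,j}\ge s$. By (2), $|i(j+1)-i(j)|\le\Lambda^2+1\le2q$. The cells of the traces $(i(j),j)$ therefore form a connected subset of $L$ that meets every inline row of cells. Within each row, the cells of $L$ are consecutive by monotonicity. This proves (ii).

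**Step 3: the noise term.** Let $\beta_l$ be the cut of the first trace of $H_l$ on the line $j=1$. Put

$$T_l=[\beta_l-4\Lambda h,\ \beta_l+4\Lambda h],\qquad m_l=m(T_l),\qquad u_l=1+m_l/h.$$

The squares have sides of between $nh$ and $2nh$ traces. Hence $T_l$ contains all cuts of $H_l$, and $h/\Lambda\le\beta_{l+1}-\beta_l\le2\Lambda h$. An interval of length $D$ thus meets at most $C(1+D/h)$ of the $T_l$. In particular, $\sum m_l\le C$ and $\sum u_l\le C/h$.

Let $1<l<J$. The cuts of $H_l$ on the line $j=1$ span an interval of length between $h/(2\Lambda)$ and $2\Lambda h$. Divide it into $1+\lceil2m_l/\eta\rceil$ equal closed pieces. One piece $I$ has $m(I)\le\eta$, and $|I|\ge ch/u_l$. There are two cases.

- If $|I|\ge2\rho$, some trace of $H_l$ has its cut within $\Lambda/n$ of the midpoint of $I$. All cuts of its cell lie in $I$. Fact (ii) then gives $|R_l|\ge cNh/u_l$.
- If $|I|<2\rho$, then $u_l\ge ch^{-1/2}$. Hence $|R_l|\ge|H_l|\ge cNh^2\ge cNh/u_l^2$.

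In both cases, $|R_l|^{-1/2}\le Cu_l/\sqrt{Nh}$. Including the two end squares, we obtain

$$\sum_{l=1}^J|R_l|^{-1/2}\le\frac C{\sqrt{Nh^3}}\le Ch. \tag{14}$$

**Step 4: the bias of one step.** Put $I_l=I(R_l)$ if $l$ is tracked, and $I_l=\emptyset$ otherwise. Define

$$\epsilon_l=hm_l+\int_{T_l}(\eta+V)+\int_{I_l}(\eta+V).$$

The integrand of $e(R,\tau)$ vanishes outside the smallest interval containing $I(R)$ and $\tau$. It is everywhere at most

$$\max_{A\in R}|\bar F_A-F(t)|+V(t). \tag{15}$$

To see this, average cell by cell. If $\chi_{b,\tau}(t)$ is constant over a cell $A$, its contribution is at most $|\bar F_A-F(t)|$. Otherwise $t$ lies between two cuts of $A$, and the contribution is at most $V(t)$.

We claim that

$$e(R_l,\tau)\le C\epsilon_l,\qquad \tau\in T_l\cap[0,1]. \tag{16}$$

For untracked $l$, this follows from (9). For tracked $l$, the set $R_l$ shares a cell with $H_l$, so $I_l\cup T_l$ is an interval. For $A\in R_l$, the difference $|\bar F_A-F(t)|$ is at most $5\eta+m_l$ on $T_l$. By (i), it is at most $5\eta+V(t)$ on $I_l$. Now (15) gives (16).

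For a step $l\to l'$ of the chain, choose $\tau=\beta_{l'}$. Then (16) bounds $e(R_{l'},\tau)$. It also bounds $e(R_l,\tau)$ when $l'=l+1$.

In the remaining case, $l$ and $l'$ are linked by a flat set $L$. The union $R^*=R_l\cup L\cup R_{l'}$ is connected, and $\bar F_A$ varies by at most $15\eta$ on it. Since $I(R^*)$ meets both $T_l$ and $T_{l'}$, these three intervals cover $[\beta_l,\beta_{l'}]$. For $t$ in that range and $A\in R_l$, the preceding argument gives

$$|\bar F_A-F(t)|\le15\eta+V(t)+m_l\mathbf 1_{T_l}(t)+m_{l'}\mathbf 1_{T_{l'}}(t).$$

The integrand of $e(R_l,\tau)$ is supported in $I_l\cup T_l\cup[\beta_l,\beta_{l'}]$. Thus every step satisfies

$$e(R_l,\tau)+e(R_{l'},\tau)\le C(\epsilon_l+\epsilon_{l'})+C\int_{\beta_l}^{\beta_{l'}}(\eta+V). \tag{17}$$

**Step 5: summing the bias.** Let $M(t)$ be the number of visited indices $l$ with $t\in I_l$. The intervals $[\beta_l,\beta_{l'}]$ have disjoint interiors, and the $T_l$ have bounded overlap. By (12), the sum of (17) over the chain is at most

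$$Ch+C\int_0^1M(t)\,(\eta+V(t))\,dt. \tag{18}$$

Call $t\in\mathbb R$ *good* if $V(t)\le\eta$, and *bad* otherwise. For good $t$, apply (ii) to $[t-\rho,t+\rho]$. By (i), the resulting flat set meets every $R_l$ with $t\in I_l$. All these indices are therefore linked. The chain cannot visit three of them, because the step from the first would skip the second. Hence $M(t)\le2$ at good points.

By (12), the bad set has measure at most $D=C\delta/h$. A bad point $t$ therefore has good points $t_-<t<t_+$ within distance $2D$. At most four visited intervals $I_l$ contain $t_-$ or $t_+$. Any other $I_l$ that contains $t$ lies inside $[t_-,t_+]$, and then $T_l$ meets that interval. Consequently,

$$M(t)\le4+C(1+D/h)\le C\delta/h^2.$$

On the bad set, $\eta+V\le2V$. The integral in (18) is thus at most $4\eta+C\delta^2/h^2\le Ch$.

Together with (14), Lemma 5 gives $E\|\hat\nu-\nu\|_*\le Ch$. Lemma 6 now proves the theorem. □

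## Appendix D. Lower bounds

We use Le Cam's two-point bound and Assouad's averaging argument [18]. If two data distributions have Kullback–Leibler divergence at most $\frac12$, their total variation distance is at most $\frac12$. For any pseudometric loss, the mean of an estimator's two risks is then at least a quarter of the distance between the two parameters.

**The noise law.** Expand $g_t=\sum_{s\ge0}(t/2)^sf_s$. Since $g_t$ is entire, $\sum\|f_s\|<\infty$. In each trace take $w=\sigma\sum_s\xi_sf_s$, where the $\xi_s$ are independent standard normal variables. Choose $\sigma$ so that $E\|w\|^2=S_w^2$.

Put $v_t=((t/2)^s)_{s\ge0}\in\ell_2$. A trace with channel $\mu$ is a function of the Gaussian sequence $\int v_t\,d\mu(t)+\sigma\xi$. The divergence between traces with channels $\mu$ and $\mu'$ is therefore at most

$$\frac1{2\sigma^2}\Big\|\int v_t\,d(\mu-\mu')(t)\Big\|_{\ell_2}^2. \tag{19}$$

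We have $\|v_t\|_{\ell_2}\le2$ for complex $|t|\le\frac32$. Cauchy's estimate gives

$$\|\partial_t^sv_t\|_{\ell_2}\le2^{s+1}s!,\qquad 0\le t\le1. \tag{20}$$

The proofs below also apply to white Gaussian noise of fixed intensity. In that case $g_t$ replaces $v_t$ in (19), and it satisfies (20) up to a constant.

**Proof of Proposition 1.** Fix a finite $k\le K$. Put $s=2k-1$ and $h=c_1s^{-1}N^{-1/(2s)}$, with $c_1\le\frac14$. Let $x$ and $x'$ be the positive and negative parts of

$$2^{1-s}\sum_{l=0}^s(-1)^l\binom sl\,\delta_{1/4+lh}.$$

Each is a probability measure with $k$ atoms, so both lie in $\mathcal X_K$. Their supports are at distance $h$, so $\mathcal L(x,x')\ge h$.

By (20), the norm in (19) is at most $4h^ss!\le4(sh)^s$. This also holds after translation by $\frac14$. The total divergence is thus at most $8c_1^{2s}/\sigma^2$, which is at most $\frac12$ for a small $c_1$ independent of $k$. The worst-case risk is at least $h/4$. For $K=\infty$, take $k=\lceil\log N\rceil$. □

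**Proof of Theorem 2(b).** We move the reflectors and bend the fault together, so that each reflector is cut off at the same trace as before. Put

$$k=\min\{\lfloor K/2\rfloor,\lfloor N^{1/5}\rfloor\},\qquad h=c_1(k^2/N)^{1/3},\qquad c_1\le\tfrac1{16}.$$

Then $h\le1/(16k)$. Since $n\ge\sqrt N$, we also have $nh\ge1$ for $N\ge N_0$.

Divide $[\frac14,\frac12]$ into $k$ equal intervals, with midpoints $s_1,\dots,s_k$. For $\theta\in\{0,1\}^k$, define

$$x_\theta=\frac1{2k}\sum_{l=1}^k\big(\delta_{s_l-h(1+\theta_l/2)}+\delta_{s_l+h(1+\theta_l/2)}\big)\in\mathcal X_K.$$

Let $d=\frac14$. Define an increasing piecewise linear map $\psi_\theta$ of $[0,1]$ as follows. For each $l$ with $\theta_l=1$ and each $s\in\{s_l,s_l+d\}$, it fixes $s\pm2h$ and sends $s\pm h$ to $s\pm3h/2$. Outside these intervals $[s-2h,s+2h]$, it is the identity. Its slopes lie in $[\frac12,\frac32]$, so $b_{i,j}=\psi_\theta(i/n)$ is a cylindrical fault satisfying (2).

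The map $\psi_\theta$ carries the atoms of $x_0$ and $x_0^d$ to those of $x_\theta$ and $x_\theta^d$, and it preserves their order relative to the cuts. Which atoms are present in a given channel therefore does not depend on $\theta$.

Now change one coordinate $\theta_l$. Suppose that $i/n$ is farther than $h$ from both $s_l$ and $s_l+d$. Then each affected pair of atoms is wholly present or wholly absent. The two atoms of a pair move symmetrically, so the first-order terms cancel and the norm in (19) is at most $Ch^2/k$.

At most $2n'(2nh+1)\le6Nh$ traces remain. For these, the norm is at most $Ch/k$. The total divergence is therefore at most

$$C\Big(\frac{Nh^4}{k^2}+\frac{Nh^3}{k^2}\Big)\le Cc_1^3,$$

which is at most $\frac12$ for small $c_1$.

On the $l$th interval, the cumulative function of $x_\theta$ depends only on $\theta_l$. Its two versions differ there by $h/(2k)$ in $L_1$. Apply the two-point bound to the loss on that interval, average over the other coordinates, and sum over $l$. The average risk over $\theta$ is at least

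$$k\cdot\frac{h}{8k}=\frac h8\ge c\,r(K,N).\qquad\square$$

## References

[1] M.B. Widess, How thin is a thin bed?, *Geophysics* 38 (1973) 1176–1180.

[2] E.J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Commun. Pure Appl. Math.* 67 (2014) 906–956.

[3] T. Bendory, S. Dekel, A. Feuer, Robust recovery of stream of pulses using convex optimization, *J. Math. Anal. Appl.* 442 (2016) 511–536.

[4] D. Pereg, I. Cohen, Seismic signal recovery based on earth Q model, *Signal Process.* 137 (2017) 373–386.

[5] D. Batenkov, G. Goldman, Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021) 515–572.

[6] P. Heinrich, J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Stat.* 46 (2018) 2844–2870.

[7] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Stat.* 48 (2020) 1981–2007.

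[8] P. Liu, S. Yu, O. Sabet, L. Pelkmans, H. Ammari, Mathematical foundation of sparsity-based multi-illumination super-resolution, arXiv:2202.11189 (2022).

[9] I. Ram, I. Cohen, S. Raz, Multichannel deconvolution of seismic signals using statistical MCMC methods, *IEEE Trans. Signal Process.* 58 (2010) 2757–2769.

[10] A. Gholami, M.D. Sacchi, Fast 3D blind seismic deconvolution via constrained total variation and GCV, *SIAM J. Imaging Sci.* 6 (2013) 2350–2369.

[11] D. Pereg, I. Cohen, A.A. Vassiliou, Three-dimensional sparse seismic deconvolution based on earth Q model, *Signal Process.* 154 (2019) 97–107.

[12] V. Khaidukov, E. Landa, T.J. Moser, Diffraction imaging by focusing-defocusing: an outlook on seismic superresolution, *Geophysics* 69 (2004) 1478–1490.

[13] B. Schwarz, C.M. Krawczyk, Coherent diffraction imaging for enhanced fault and fracture network characterization, *Solid Earth* 11 (2020) 1891–1907.

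[14] M.P. Gordon, T. Ha, P.R. Selvin, Single-molecule high-resolution imaging with photobleaching, *Proc. Natl. Acad. Sci. USA* 101 (2004) 6462–6465.

[15] D.T. Burnette, P. Sengupta, Y. Dai, J. Lippincott-Schwartz, B. Kachar, Bleaching/blinking assisted localization microscopy for superresolution imaging using standard fluorescent molecules, *Proc. Natl. Acad. Sci. USA* 108 (2011) 21081–21086.

[16] J. Polzehl, V. Spokoiny, Adaptive weights smoothing with applications to image restoration, *J. R. Stat. Soc. B* 62 (2000) 335–354.

[17] E. Kjartansson, Constant Q-wave propagation and attenuation, *J. Geophys. Res.* 84 (1979) 4737–4748.

[18] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Chapter 2.
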